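\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\card}[1]{\lVert#1\rVert_0}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\begin{center}
{\LARGE Resource augmentation for lower-level cardinality\\[2mm] constraints in Single-Leader-Multi-Follower games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} When cardinality constraints are imposed on the followers of a Single-Leader-Multi-Follower game, their problem may have no equilibrium. We show that an exact substitute exists if the leader may grant more variables: a sparse profile that no follower wants to exchange for a strategy respecting her bound. Suppose that the pseudo-gradient of the $M$ followers is strongly monotone and Lipschitz, with condition number $\kappa$. Suppose also that their feasible set is a bounded box containing the origin, cut by linear constraints, and that it has a point respecting the bounds. Then there is such a profile in which follower $i$, with $q_i$ variables and bound $K_i$, uses at most $O(\kappa^2K_i\log(2q_i/K_i))+r_i+\log_2M$ variables. Here $r_i$ is the rank of the linear constraints in her variables. The profile comes from one monotone variational problem with random weights, and it is implemented by quotas, without payments. The factor $\kappa^2$ is necessary, and monotonicity cannot be replaced by strong convexity of each cost. On a box we also obtain the dimension-free bound $O(\kappa^2\sum_iK_i)$. Finally, for one shared bound $K$ on a box, with strongly convex costs, an affine pseudo-gradient and stability in the normalized sense, the worst-case size is $\Theta(\kappa K)$, with no monotonicity assumption.

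\section{Introduction}

In a Single-Leader-Multi-Follower (SLMF) game, a leader commits to a decision $x$, and several followers answer with a (generalized) Nash equilibrium $y$. The model needs this equilibrium to exist, and the classical guarantee \cite{Rosen} requires convex strategy sets. Convexity is lost under a \emph{cardinality constraint}
\[
\card{z}:=|\{j: z_j\neq0\}|\le K,
\]
which limits, for instance, the number of markets, assets or facilities in use.

Building on the complementarity reformulation of \cite{BKS}, Aussel, Lasluisa and Salas \cite{ALS} studied two ways of placing such a constraint in a SLMF game. In the first it is a coupling constraint of the leader. In the second the leader enforces it by interdicting variables of the followers. In both cases they prove, under regularity assumptions, that the problem is either infeasible or solvable. They leave two questions open. One is how to treat the constraint at the followers' level \cite[Remark 3.2]{ALS}. The other, raised for their facility location model, is to find a mechanism under which the followers accept the leader's restrictions voluntarily \cite[Section 5]{ALS}.

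At the followers' level, equilibria can fail to exist even for quadratic games with condition number arbitrarily close to one (Example \ref{ex:main}). We therefore approach both questions through \emph{resource augmentation}. The leader offers follower $i$ a choice: she may take quotas on a list of $K_i'$ variables selected by the leader, or use any $K_i$ variables of her own choosing. How large must $K_i'$ be for this game to have an exact equilibrium in which everybody takes the quotas?

The setting is described in Section \ref{sec:pre}. In brief, the feasible set is a bounded box containing the origin, possibly cut by linear constraints, and it has a point respecting the bounds. Our results are the following.
\begin{itemize}
\item If the pseudo-gradient is strongly monotone and Lipschitz, with condition number $\kappa$, it is enough to take
\[
K_i'=160\,\kappa^2K_i\log_2(2q_i/K_i)+r_i+\log_2M
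\]
for all $M$ followers simultaneously (Theorem \ref{thm:main}). Here $q_i$ is the number of variables of follower $i$, and $r_i$ is the rank of the linear constraints in these variables. The theorem covers any partition of the variables into constrained groups.
\item If moreover the feasible set is a box, $K_i'=O(\kappa^2N)$ is enough, where $N$ is the sum of the non-vacuous bounds (Theorem \ref{thm:few}).
\item Some games require $K_i'\ge\kappa^2K_i$. If monotonicity is replaced by strong convexity of each cost, a follower may need almost all of her variables (Examples \ref{ex:main} and \ref{ex:chain}).
\item For a single shared constraint $\card{y}\le K$ on a box, with strongly convex costs and an affine pseudo-gradient, $O(\kappa K)$ variables give stability in the normalized sense, and this order is optimal (Section \ref{sec:shared}). This last result uses no monotonicity, but it does not provide quotas.
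\end{itemize}

The closest earlier results concern a single agent. For a strongly convex smooth objective, thresholding methods match the best $K$-sparse value with $O(\kappa^2K)$ nonzero entries \cite{JTK}, and even with $O(\kappa K)$ \cite{LB,AS}. There a $K$-sparse optimum exists, and the extra entries pay for efficiency. In a game, existence itself is the issue. No objective decreases along the iterations, and Brouwer's theorem is of no direct help, because continuous thresholding operators cannot give such guarantees \cite[Lemma 2]{LB}. Resource augmentation is used for selfish routing in \cite{RT} and for stable matchings in \cite{NV}. Nonconvex games have been treated by convexification \cite{HS} and by approximate purification \cite{AzS}, and sparse mixed commitments are studied in \cite{ACLK}. We know of no earlier existence theorem of the above kind for games with cardinality constraints.

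Our starting point is the perspective relaxation \cite{FG,DCL}. Its equilibria are stable, but they can be fully dense. The main step is to show that random weights make them sparse for all followers at once. We do so by a change of variables whose Jacobian is exponential in the size of the support. This was suggested by the formula for the degrees of freedom of the lasso \cite{ZHT} and by the exponential perturbations of \cite{KV}. The result for a shared constraint uses partial colorings \cite{Spencer,LM}, in the halving scheme known from approximate Carath\'eodory theorems \cite{RR}.

Section \ref{sec:pre} fixes the model. Section \ref{sec:lower} contains the lower bounds and the main existence theorems, and Section \ref{sec:shared} treats the shared constraint. Section \ref{sec:app} applies the main theorem to facility location with nonlinear congestion.

\section{Preliminaries and notation}\label{sec:pre}

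We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. As in \cite{ALS}, the index $i$ always refers to a follower, so that $y_i\in\R^{q_i}$ is a block of $y=(y_i,y_{-i})\in\R^q$. The index $j$ refers to a single coordinate.

\paragraph{The followers' game:} The joint feasible set is
\[
Y=\{y\in B: Ay\le b\},\qquad B=\prod_{j\in[q]}[l_j,u_j],
\]
where $l_j\le0\le u_j$ are finite and $l_j<u_j$. The rows of $A$ may be private or shared, and may encode equations. Follower $i$ minimizes $f_i(x,y)$, which is defined for $y\in B$ and differentiable in $y_i$. We fix $x$ and omit it, except when discussing the leader. The pseudo-gradient $F=(\nabla_{y_i}f_i)_{i\in[M]}$ is assumed continuous on $B$.

The coordinates are partitioned into $R$ \emph{groups}, and each group $G$ has an integer bound $1\le K_G\le|G|$. A vector $w$ is \emph{admissible} if $\card{w_G}\le K_G$ for all $G$. Individual constraints correspond to one group per follower, and the shared constraint of \cite[Remark 3.2]{ALS} to $R=1$. We denote by $r_G$ the rank of the columns of $A$ indexed by $G$.

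\begin{definition}
A \emph{deviation} from $y\in Y$ is a point $w\in Y$ such that, for each group $G$, either $w_G=y_G$ or $\card{w_G}\le K_G$. The profile $y$ is \emph{stable} if, for every deviation $w$,
\begin{equation}\label{eq:stable}
\Delta(y,w):=\sum_{i\in[M]}\big(f_i(w_i,y_{-i})-f_i(y)\big)\ge0 .
\end{equation}
It is \emph{implemented by quotas} if $\ip{F(y)}{w-y}\ge0$ for every $w\in Y$ such that each $w_j$ lies between $0$ and $y_j$.
\end{definition}

An admissible stable profile is a normalized equilibrium, in the sense of \cite{Rosen}, of the game with cardinality constraints. For individual constraints, \eqref{eq:stable} gives
\[
f_i(y)\le f_i(w_i,y_{-i})\quad\text{whenever }(w_i,y_{-i})\in Y\text{ and }\card{w_i}\le K_i,
\]
and it is equivalent to these conditions when $Y$ is a product over the followers. If the costs are convex in the own variables and $y$ is also implemented by quotas, then $y$ is an exact equilibrium of the game described in the introduction. Given bounds $K'_G$, the leader's problem is
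\begin{equation}\label{eq:leader}
\begin{array}{cl}
\displaystyle\min_{x,y}&\theta(x,y)\\
\text{s.t.}&\left\{\begin{array}{l}x\in X,\\ \card{y_G}\le K'_G\text{ for all }G,\\ y\in Y\text{ is stable for the costs }f_i(x,\cdot).\end{array}\right.
\end{array}
\end{equation}

\paragraph{Hypotheses:} We use the following conditions, for all $y,y'\in B$.
\begin{itemize}
\item[($H_0$)] Each $f_i$ is $\mu$-strongly convex in $y_i$, with $\mu>0$.
\item[($H_1$)] $\ip{F(y)-F(y')}{y-y'}\ge\mu\|y-y'\|^2$, with $\mu>0$.
\item[($H_2$)] For each group $G$ there is $\chi_G\ge1$ such that
\[
\|F_G(y)-F_G(y')\|^2\le\chi_G\,\mu\,\ip{F(y)-F(y')}{y-y'} .
\]
\end{itemize}
Condition ($H_1$) implies ($H_0$). If ($H_1$) holds and $F$ is $L$-Lipschitz, then ($H_2$) holds with $\chi_G=\kappa^2$, where $\kappa=L/\mu$. The constant $\chi_G$ can be much smaller than $\kappa^2$, as in Section \ref{sec:app}.

\paragraph{Tools:} We use Rademacher's theorem and the area formula \cite{EG}, the latter in this form. If $\Gamma$ is a locally Lipschitz map from an open subset of $\R^d$ to $\R^d$, $\Omega$ is a measurable subset of its domain and $\omega\ge0$ is Borel, then
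\begin{equation}\label{eq:area}
\int_{\Gamma(\Omega)}\omega\ \le\ \int_\Omega(\omega\circ\Gamma)\,|\det\Gamma'|,
\end{equation}
with equality when $\Gamma$ is injective on $\Omega$.

We also use the Ostrowski--Taussky inequality: if the symmetric part $S$ of a real matrix $T$ is positive definite, then $\det T\ge\det S$. Indeed, $T=S^{1/2}(I+W)S^{1/2}$ with $W$ skew-symmetric, and $\det(I+W)\ge1$.

\section{SLMF games with lower-level cardinality constraints}\label{sec:lower}

If the followers' game has a continuous exact potential, any minimizer of it over the admissible points of $Y$ is an equilibrium. Without a potential, some augmentation is unavoidable.

\begin{example}[The factor $\kappa^2$ is necessary]\label{ex:main}
Let $s>0$ and $n\ge2K$. A main follower chooses $\xi\in[0,1]^n$ and has bound $K$. For each $j\in[n]$, a scalar follower chooses $\eta_j\in[0,s]$ and has the vacuous bound $1$. Their problems are
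\[
\begin{array}{|c|c|}
\hline
\displaystyle\min_\xi\ \sum_{j\in[n]}\Big(\tfrac12\xi_j^2+s\,\xi_j\eta_j-\xi_j\Big)&\displaystyle\min_{\eta_j}\ \tfrac12\eta_j^2-s\,\xi_j\eta_j\\
\hline
\text{Main follower}&\text{Scalar follower }j\\
\hline
\end{array}
\]
Here ($H_1$) holds with $\mu=1$, and $\kappa^2=1+s^2$. Consider a stable profile with $m:=\card{\xi}\le n-K$. Stability for the scalar followers gives $\eta=s\xi$. The cost of the main follower is then
\[
\sum_j\Big(\big(\tfrac12+s^2\big)\xi_j^2-\xi_j\Big)\ge-\frac{m}{2(1+2s^2)} .
\]
By playing $1$ on $K$ unused coordinates and $0$ elsewhere, she would obtain $-K/2$. Hence $m\ge(1+2s^2)K$. In particular, there is no equilibrium with $\card{\xi}\le K$, for any $s>0$. If $n\ge(\kappa^2+1)K$, every stable profile has $\card{\xi}\ge\kappa^2K$.

Suppose now that the profile is also an equilibrium under a $0/1$ interdiction as in \cite{ALS}, where each variable is either forced to zero or left free. Then $\xi_j=1-s\eta_j$ on the support, so $\xi_j=\kappa^{-2}$ and the cost is $-m/(2\kappa^4)$. This gives $m\ge\kappa^4K$. \hfill$\Diamond$
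\end{example}

\begin{example}[Strong convexity is not enough]\label{ex:chain}
Replace scalar follower $j$ by a chain of $d$ followers, where $2^d\ge n$. The $t$th of them chooses $\eta^t_j\in[0,2^t]$ to minimize $\frac12(\eta_j^t)^2-2\eta_j^{t-1}\eta_j^t$, with $\eta^0=\xi$. The main follower minimizes $\sum_j(\frac12\xi_j^2+\xi_j\eta^d_j-\xi_j)$. Then ($H_0$) holds with $\mu=1$, and $F$ is affine and $3$-Lipschitz. At a stable profile $\eta^d=2^d\xi$. If $m=\card{\xi}\le n-K$, the computation above gives $m\ge(1+2^{d+1})K>n$, which is absurd. So every stable profile has $\card{\xi}>n-K$. \hfill$\Diamond$
\end{example}

\subsection{A convex relaxation}

Set $\rho=\mu/2$ and $\Phi(y)=F(y)-\rho y$. We introduce a fractional indicator $z_j$ for each variable, and define
\[
D=\{(y,z)\in Y\times[0,1]^q: l_jz_j\le y_j\le u_jz_j\ \ \forall j\},\qquad
\Psi(y,z)=\frac\rho2\sum_{j\in[q]}\frac{y_j^2}{z_j},
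\]
with $0/0=0$. The set $D$ is compact and convex, and $\Psi$ is convex and continuous on it. Let $C$ be a nonempty set obtained from $D$ by adding linear inequalities on $z$, and let $\pi\in\R^q$ be a vector of prices. We say that $(y,z)\in C$ \emph{solves} $P(C,\pi)$ if it minimizes
\begin{equation}\label{eq:relax}
(y',z')\mapsto\ip{\Phi(y)}{y'}+\Psi(y',z')+\ip{\pi}{z'}
\end{equation}
over $C$. Under ($H_1$) this is a monotone variational inequality.

For $(y,z)\in D$ and a deviation $w$ from $y$, define $z^w$ as follows. If $\card{w_G}\le K_G$, then $z^w_G$ is the indicator of the support of $w_G$. Otherwise $z^w_G=z_G$. Note that $(w,z^w)\in D$.

\begin{lemma}\label{lem:relax}
Assume ($H_0$).
\begin{itemize}
\item[(a)] Problem $P(C,\pi)$ has a solution. For every solution $(y,z)$, the profile $y$ is implemented by quotas.
\item[(b)] For $(y,z)\in D$ and every deviation $w$ from $y$,
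\begin{align}
\Delta(y,w)&\ge\ip{\Phi(y)}{w-y}+\tfrac\rho2\big(\|w\|^2-\|y\|^2\big)\label{eq:gain1}\\
&\ge\ip{\Phi(y)}{w-y}+\Psi(w,z^w)-\Psi(y,z).\label{eq:gain2}
\end{align}
\item[(c)] Assume ($H_1$) and ($H_2$). If $(y,z)$ solves $P(C,\pi)$ and $(y',z')$ solves $P(C,\pi')$, then for every group $G$,
\begin{equation}\label{eq:compare}
-\ip{\pi-\pi'}{z-z'}\ge\max\Big\{\rho\|y-y'\|^2,\ \frac{\|\Phi_G(y)-\Phi_G(y')\|^2}{9\chi_G\rho}\Big\}.
\end{equation}
In particular, the component $y$ of a solution is unique.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Existence follows from Kakutani's theorem. Let $w\in Y$ have each $w_j$ between $0$ and $y_j$. The segment from $(y,z)$ to $(w,z)$ lies in $C$, so
\[
0\le\ip{\Phi(y)}{w-y}+\rho\sum_{j:\,z_j>0}\frac{y_j(w_j-y_j)}{z_j}\le\ip{F(y)}{w-y}.
\]
The second inequality uses $y_j(w_j-y_j)\le0$ and $z_j\le1$.

(b) The right-hand side of \eqref{eq:gain1} equals $\ip{F(y)}{w-y}+\frac\rho2\|w-y\|^2$, so \eqref{eq:gain1} follows from ($H_0$). The function $\Psi(y,z)-\frac\rho2\|y\|^2$ is a sum of nonnegative terms, one per group. When $(y,z)$ is replaced by $(w,z^w)$, each term either is unchanged or becomes zero. This gives \eqref{eq:gain2}.

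(c) Let $Q=\ip{F(y)-F(y')}{y-y'}$. Adding the two minimality inequalities and using ($H_1$),
\[
-\ip{\pi-\pi'}{z-z'}\ge Q-\rho\|y-y'\|^2\ge Q/2\ge\rho\|y-y'\|^2 .
\]
Moreover $\|\Phi_G(y)-\Phi_G(y')\|\le\sqrt{\chi_G\mu Q}+\rho\sqrt{Q/\mu}\le\frac32\sqrt{\chi_G\mu Q}$. The square of the last expression is $9\chi_G\rho\,Q/2$.
\end{proof}

\subsection{Existence of sparse stable profiles}

With the budgets $\sum_{j\in G}z_j\le K_G$, the relaxation already gives a stable profile. However, a budget may be spread over all the coordinates of its group, as happens when they are symmetric. We prevent this with random weights. Independently, for every group $G$ and every $j\in G$, draw
\begin{itemize}
\item $c_j\in[\frac12,1]$, with density proportional to $t\mapsto e^{\nu_Gt}$, where $\nu_G=2\ln(2|G|/K_G)$;
\item $k_G$, uniformly in $(K_G,2K_G)$.
\end{itemize}
These distributions do not depend on the costs. Define
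\begin{equation}\label{eq:randomset}
C=\Big\{(y,z)\in D:\ \sum_{j\in G}c_jz_j\le k_G\ \text{ for all }G\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume ($H_1$) and ($H_2$), and that $Y$ contains an admissible point. Let $(y,z)$ solve $P(C,0)$, with $C$ given by \eqref{eq:randomset}. Then $y$ is stable and implemented by quotas. With probability at least $1/2$, all the groups satisfy
\begin{equation}\label{eq:mainbound}
\card{y_G}\le160\,\chi_GK_G\log_2\frac{2|G|}{K_G}+r_G+\log_2R .
\end{equation}
\end{theorem}

\begin{proof}
An admissible point of $Y$, paired with the indicator of its support, satisfies all the budgets in \eqref{eq:randomset} strictly. So $C$ is nonempty and Slater's condition holds. For a deviation $w$ we have $(w,z^w)\in C$, because $c_j\le1$ and $k_G>K_G$. By Lemma \ref{lem:relax}, $y$ is unique, stable and implemented by quotas.

The profile $y$ depends continuously on the random parameters, so the events below are measurable. Indeed, the points that satisfy all budgets strictly are dense in $C$, and they remain feasible for nearby parameters. Limits of solutions are therefore solutions, and uniqueness gives continuity.

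Fix a group $G$ and condition on the parameters of the other groups. Write $n=|G|$, $c=(c_j)_{j\in G}$, and drop the index $G$ from $K$, $k$, $\chi$, $r$ and $\nu$. It is enough to show that \eqref{eq:mainbound} fails for $G$ with probability at most $1/(2R)$.

\step{Step 1: Replacing the budget by prices.}
Let $C^\circ$ be the set \eqref{eq:randomset} without the budget of $G$. For $\pi\in(0,\infty)^G$, extended by zero outside $G$, let $y(\pi)$ be the profile solving $P(C^\circ,\pi)$. For $j\in G$, the variable $z_j$ minimizes $\rho y_j^2/(2z_j)+\pi_jz_j$ subject only to the constraints of $D$. Hence $z_G=Z(\pi)$ is unique. We have $Z_j=0$ if $y_j=0$, and otherwise
\begin{equation}\label{eq:Z}
Z_j=\min\{1,|y_j|/a_j\},\qquad a_j=\min\big\{\bar a_j,\sqrt{2\pi_j/\rho}\big\},
\end{equation}
where $\bar a_j=u_j$ if $y_j>0$, and $\bar a_j=|l_j|$ if $y_j<0$.

Thus $Z_j$ is a locally Lipschitz function of $(y_j,\pi_j)$. By \eqref{eq:compare}, locally and for some constant $\ell$,
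\[
\rho\|y(\pi)-y(\pi')\|^2\le\ell\,\|\pi-\pi'\|\big(\|y(\pi)-y(\pi')\|+\|\pi-\pi'\|\big).
\]
It follows that $y(\cdot)$ and $Z(\cdot)$ are locally Lipschitz. Also by \eqref{eq:compare}, the map $-Z$ is monotone. We call $j\in G$ \emph{fractional} at $\pi$ if $0<Z_j(\pi)<1$.

Now return to the solution $(y,z)$ of $P(C,0)$. Since $c_j\ge\frac12$ and $k<2K$, we have $\sum_{j\in G}z_j\le4K$. By Slater's condition there is a multiplier $\lambda\ge0$ such that $(y,z)$ solves $P(C^\circ,\lambda c)$ and $\lambda(k-\ip{c}{z_G})=0$. If $\lambda=0$, minimality forces $z_j=1$ on the support of $y_G$, so $\card{y_G}\le4K$. If $\lambda>0$, then
\begin{equation}\label{eq:count}
k=\ip{c}{Z(\lambda c)},\qquad\card{y_G}\le4K+|\{j\text{ fractional at }\lambda c\}| .
\end{equation}

\step{Step 2: Fractional coordinates react to prices.}
Let $Z$ be differentiable at $\pi\in(0,\lambda]^G$, let $E=-\lambda Z'(\pi)$, and let $J$ be the set of fractional coordinates. Monotonicity gives $h^\top Eh\ge0$ for all $h$. We claim that
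\begin{equation}\label{eq:sens}
h^\top Eh\ge\frac{\|h\|^2}{18\chi}\quad\text{on a subspace of dimension at least }|J|-r .
\end{equation}

For $j\in J$ we have $0<|y_j|<a_j$. These inequalities, and the sign $\sigma_j$ of $y_j$, persist for prices near $\pi$. In this range, the minimum of $\rho y_j^2/(2z_j)+\pi_jz_j$ over $z_j$ is $s_j(\pi_j)|y_j|$, where $s_j(\pi_j)=\rho a_j/2+\pi_j/a_j$. Checking the two cases in \eqref{eq:Z} shows that $s_j$ is continuously differentiable, with $s_j'=1/a_j$.

Let $V$ be the space of vectors $v$ supported on $J$ with $Av=0$. Its dimension is at least $|J|-r$. For $v\in V$ and $\pi'$ near $\pi$, we can move $y(\pi')$ slightly along $\pm v$ and adjust $z_J$ by \eqref{eq:Z} without leaving $C^\circ$. Minimality then gives
\begin{equation}\label{eq:foc}
\sum_{j\in J}v_j\big(\Phi_j(y(\pi'))+\sigma_js_j(\pi_j')\big)=0 .
\end{equation}
Put $h_j=\sigma_ja_jv_j$ on $J$ and $h_j=0$ elsewhere, with $a_j$ evaluated at $\pi$. Subtracting \eqref{eq:foc} at $\pi$ from \eqref{eq:foc} at $\pi+th$ yields
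\[
\ip{\Phi(y(\pi+th))-\Phi(y(\pi))}{v}=-t\|v\|^2+o(t).
\]
So the increment of $\Phi_G$ has norm at least $t\|v\|-o(t)$ as $t\downarrow0$. We insert this in \eqref{eq:compare}, divide by $t^2$ and let $t\downarrow0$, which gives $-h^\top Z'(\pi)h\ge\|v\|^2/(9\chi\rho)$. Since $a_j^2\le2\lambda/\rho$, we have $\|v\|^2\ge\rho\|h\|^2/(2\lambda)$. The map $v\mapsto h$ is linear and injective, so \eqref{eq:sens} follows.

\step{Step 3: An injective change of variables.}
Let $\eps=18\chi$ and let $m>r$ be an integer. For $(c,\lambda)\in(0,\infty)^{n+1}$, with $Z=Z(\lambda c)$, define the locally Lipschitz maps
\[
\Gamma(c,\lambda)=\big(c,\ \ip{c}{Z}\big),\qquad
\widehat\Gamma(c,\lambda)=\Big(c-\eps Z,\ \ip{c}{Z}-\frac\eps2\|Z\|^2\Big).
\]
Let $\Omega$ be the Borel set of pairs $(c,\lambda)\in[\frac12,1]^n\times(0,\infty)$ such that $\ip{c}{Z}\in(K,2K)$ and at least $m$ coordinates are fractional at $\lambda c$. By Step 1,
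\begin{equation}\label{eq:bad}
\card{y_G}\le4K+m-1\quad\text{unless}\quad(c,k)\in\Gamma(\Omega).
\end{equation}
By the theorems of Rademacher and Fubini, $Z$ is differentiable at $\lambda c$ for almost every $(c,\lambda)$. At such a point, set $E=-\lambda Z'(\lambda c)$ and $\gamma=c^\top Ec\ge0$. Let $\Omega_0\subset\Omega$ be the set where $E$ exists and $\gamma>0$.

We show that $\widehat\Gamma$ is injective on $\Omega_0$. Suppose that $(c,\lambda)$ and $(\tilde c,\tilde\lambda)$ have the same image, and let $d=Z(\lambda c)-Z(\tilde\lambda\tilde c)$. The first component gives $c-\tilde c=\eps d$, and the second then gives $\ip{c+\tilde c}{d}=0$. Therefore $\ip{c}{d}=\frac\eps2\|d\|^2=-\ip{\tilde c}{d}$. By monotonicity,
\[
0\ge\ip{\lambda c-\tilde\lambda\tilde c}{d}=\frac\eps2(\lambda+\tilde\lambda)\|d\|^2 .
\]
So $d=0$ and $c=\tilde c$. The function $t\mapsto\ip{c}{Z(tc)}$ is nonincreasing and takes the same value at $\lambda$ and $\tilde\lambda$. Its derivative at $\lambda$ is $-\gamma/\lambda\neq0$. Hence $\lambda=\tilde\lambda$.

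\step{Step 4: The Jacobians.}
We have $dZ=-E(dc+c\,d\lambda/\lambda)$, and so $\det\Gamma'=-\gamma/\lambda$. If $(\hat c,\hat k)$ denotes the image under $\widehat\Gamma$, then
\[
d\hat c=dc-\eps\,dZ,\qquad d\hat k=\ip{Z}{d\hat c}+\ip{c}{dZ}.
\]
A row operation and a Schur complement give, on $\Omega_0$,
\[
\det\widehat\Gamma'=\frac1\lambda\det\begin{pmatrix}I+\eps E&\eps Ec\\-c^\top E&-\gamma\end{pmatrix}
=-\frac\gamma\lambda\det(I+\eps E_0),\qquad E_0=E-\frac{Ec\,c^\top E}{\gamma}.
\]
For any $h$, with $t=c^\top Eh/\gamma$, we have $h^\top E_0h=(h-tc)^\top E(h-tc)\ge0$. If moreover $h$ belongs to the subspace of \eqref{eq:sens} and $c^\top Eh=0$, then $\eps\,h^\top E_0h\ge\|h\|^2$. Thus all eigenvalues of the symmetric part of $I+\eps E_0$ are at least $1$, and at least $m-r-1$ of them are at least $2$. By the Ostrowski--Taussky inequality,
\begin{equation}\label{eq:jac}
|\det\widehat\Gamma'|\ge2^{m-r-1}|\det\Gamma'|\quad\text{on }\Omega_0 .
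\end{equation}

\step{Step 5: The probability estimate.}
Let $\omega(c)=\prod_{j\in G}\nu e^{-\nu(1-c_j)}$, a probability density on $(-\infty,1]^n$. The density of $(c,k)$ on $[\frac12,1]^n\times(K,2K)$ is
\[
\frac1K\Big(1-\frac K{2n}\Big)^{-n}\omega(c)\le\frac{2^K}{K}\,\omega(c),
\]
because $1-t\ge4^{-t}$ on $[0,\frac12]$. On $\Omega$ we have $\|Z\|^2\le\sum_jZ_j\le4K$. Consequently,
\[
\omega(c)\le e^{4\nu\eps K}\omega(c-\eps Z),\qquad
\widehat\Gamma(\Omega)\subset(-\infty,1]^n\times[K-2\eps K,2K].
\]
The Jacobian of $\Gamma$ vanishes almost everywhere on $\Omega\setminus\Omega_0$. We apply \eqref{eq:area} to $\Gamma$, then \eqref{eq:jac}, and then the equality case of \eqref{eq:area} to $\widehat\Gamma$:
\begin{align*}
\mathbb P\big((c,k)\in\Gamma(\Omega)\big)
&\le\frac{2^K}{K}\int_{\Omega_0}\omega(c)\,|\det\Gamma'|\\
&\le\frac{2^K}{K}\,e^{4\nu\eps K}\,2^{r+1-m}\int_{\Omega_0}\omega(c-\eps Z)\,|\det\widehat\Gamma'|\\
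&\le2^K(1+2\eps)\,e^{4\nu\eps K}\,2^{r+1-m}.
\end{align*}
Let $\Lambda=\chi K\log_2(2n/K)$, so that $\Lambda\ge\chi K\ge1$. Then $e^{4\nu\eps K}=2^{144\Lambda}$, $2^K\le2^\Lambda$ and $1+2\eps\le2^{6\Lambda}$. The probability is therefore at most $2^{151\Lambda+r+1-m}$. For $m=\lceil151\Lambda+r+2+\log_2R\rceil$ it is at most $1/(2R)$. Outside this event, \eqref{eq:bad} gives $\card{y_G}\le157\Lambda+r+\log_2R$.
\end{proof}

By Example \ref{ex:main}, the term $\chi_GK_G$ in \eqref{eq:mainbound} cannot be improved by more than the logarithmic factor and a constant. That example also shows why we use quotas: under $0/1$ interdiction, no bound of this form holds.

\subsection{A dimension-free bound on boxes}

When $Y=B$, the relaxation separates over the coordinates. Define
\[
\varphi_j(g)=\max_{a\in[l_j,u_j]}\Big(ga-\frac\rho2a^2\Big),
\]
and let $a_j(g)$ be the maximizer, which is the projection of $g/\rho$ onto $[l_j,u_j]$. Then $\varphi_j'=a_j$ is $1/\rho$-Lipschitz and $\varphi_j\ge\frac\rho2a_j^2$. It follows that
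\begin{equation}\label{eq:sqrt}
\Big|\sqrt{\varphi_j(g)}-\sqrt{\varphi_j(g')}\Big|\le\frac{|g-g'|}{\sqrt{2\rho}} .
\end{equation}
Suppose that $C$ is given by budgets $\sum_{j\in G}z_j\le k_G$ with $k_G>0$, and that $(y,z)$ solves $P(C,\pi)$. Since $(0,0)$ is a Slater point, there are multipliers $\lambda_G\ge0$, with complementary slackness, such that $(y,z)$ solves the problem over $D$ with prices $\pi_j+\lambda_G$. With $g=-\Phi(y)$, minimizing coordinate by coordinate gives, for $j\in G$,
\begin{equation}\label{eq:coord}
\begin{gathered}
y_j=z_ja_j(g_j),\\
z_j>0\implies\varphi_j(g_j)\ge\pi_j+\lambda_G,\qquad
z_j<1\implies\varphi_j(g_j)\le\pi_j+\lambda_G .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:few}
Assume ($H_1$), ($H_2$) and $Y=B$. Call a group \emph{proper} if $K_G<|G|$, and let $N$ be the sum of the bounds of the proper groups. There is a stable profile $y$, implemented by quotas, such that $\card{y_G}\le12000\,\chi_GN$ for every proper group $G$.
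\end{theorem}

\begin{proof}
Let $C$ be given by the budgets $\sum_{j\in G}z_j\le17K_G$. We treat the $T$ proper groups one at a time, starting from $\pi^1=0$. At stage $t$, let $(y^t,z^t)$ solve $P(C,\pi^t)$, let $\psi^t_j=\sqrt{\varphi_j(-\Phi_j(y^t))}$, and let $N_t$ be the sum of the bounds of the groups already treated.

For each untreated proper group $G$, put $m_{G,t}=\lceil5000\chi_G(N+N_t)\rceil$. The \emph{level} of $G$ is the $m_{G,t}$th largest of the numbers $\psi_j^t$, $j\in G$, or zero if $|G|<m_{G,t}$. We treat a group $G_t$ of maximal level, and call this level $\tau_t$. Let $S_t\subset G_t$ consist of $\min\{m_{G_t,t},|G_t|\}$ coordinates with the largest values $\psi^t_j$. We obtain $\pi^{t+1}$ from $\pi^t$ by setting the price $4\tau_t^2$ on $G_t\setminus S_t$.

For $t<s\le T+1$ we have $\pi^s\ge\pi^t$. By \eqref{eq:sqrt} and \eqref{eq:compare}, every group $G$ satisfies
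\[
\sum_{j\in G}(\psi^s_j-\psi^t_j)^2\le\frac92\chi_G\ip{\pi^s-\pi^t}{z^t}\le306\,\chi_G\sum_{t\le e<s}\tau_e^2K_{G_e}.
\]
We claim that $\tau_s\le2\tau_t$ for $t\le s\le T$. Fix $t$, and suppose that $\tau_e\le2\tau_t$ for $t\le e<s$. Then
\begin{equation}\label{eq:drift}
\sum_{j\in G}(\psi^s_j-\psi^t_j)^2\le1224\,\chi_G\,\tau_t^2\,(N_s-N_t).
\end{equation}
Let $G$ be a proper group still untreated at stage $s$. At most $m_{G,t}-1$ of its coordinates have $\psi_j^t>\tau_t$. By \eqref{eq:drift}, at most $1224\chi_G(N_s-N_t)$ have $\psi^s_j-\psi^t_j>\tau_t$. So fewer than $m_{G,s}$ have $\psi^s_j>2\tau_t$, and the claim follows by induction. In particular, \eqref{eq:drift} holds for $s=T+1$.

Let $(y,z)$, $\pi$ and $\psi$ be the objects of stage $T+1$, with multipliers $\lambda_G$. Fix $G=G_t$. We prove that
\begin{equation}\label{eq:two}
\lambda_G\ge\tau_t^2/4\qquad\text{and}\qquad\card{y_G}\le|S_t|+1224\chi_GN .
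\end{equation}
If $\tau_t=0$, then \eqref{eq:drift} gives $\psi_j=\psi^t_j=0$ on $G\setminus S_t$. Hence $y_j=0$ there, and \eqref{eq:two} holds.

If $\tau_t>0$, then $S_t$ has at least $5000\chi_GN$ elements, all with $\psi^t_j\ge\tau_t$. By \eqref{eq:drift}, at most $4896\chi_GN$ of them have $\psi_j<\tau_t/2$. More than $17K_G$ remain, so one of these has $z_j<1$. Its price $\pi_j$ is zero, and \eqref{eq:coord} gives $\lambda_G\ge\tau_t^2/4$. If $j\in G\setminus S_t$ and $y_j\ne0$, then $\psi_j\ge2\tau_t$ by \eqref{eq:coord}, while $\psi^t_j\le\tau_t$. By \eqref{eq:drift} there are at most $1224\chi_GN$ such coordinates. This proves \eqref{eq:two}. As $|S_t|\le10000\chi_GN+1$, the sparsity bound follows.

Finally, let $w$ be a deviation. If $G=G_t$ and $\card{w_G}\le K_G$, complementary slackness and \eqref{eq:two} give
\[
\sum_{j\in G}(\pi_j+\lambda_G)(z^w_j-z_j)\le(4\tau_t^2+\lambda_G)K_G-17\lambda_GK_G\le0 .
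\]
The same holds for a group that is not proper, with $\tau_t$ replaced by $0$. On the remaining groups $z^w_G=z_G$. Since $(y,z)$ solves the problem over $D$ with prices $\pi_j+\lambda_G$, the expression \eqref{eq:gain2} is nonnegative. So $y$ is stable, and it is implemented by quotas by Lemma \ref{lem:relax}(a).
\end{proof}

In Example \ref{ex:main} only one group is proper and $N=K$. For one proper group, Theorem \ref{thm:few} is therefore optimal up to the constant.

Unlike the existence theorems of \cite{ALS}, the next statement has no infeasible alternative.

\begin{corollary}\label{cor:leader}
Let $X$ be nonempty and compact, $\theta$ lower semicontinuous and each $f_i$ continuous in $(x,y)$. Let $Y=\prod_GY_G$ be independent of $x$. Suppose that the hypotheses of Theorem \ref{thm:main} hold for every $x\in X$, with the same constants $\chi_G$, and let $K_G'$ be the right-hand side of \eqref{eq:mainbound}. Then every $x\in X$ is part of a feasible point of \eqref{eq:leader}, and \eqref{eq:leader} has a solution.
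\end{corollary}

\begin{proof}
Feasibility is Theorem \ref{thm:main}. Since $Y$ is a product, a deviation is specified by a set of groups and by points $w_G\in Y_G$ with $\card{w_G}\le K_G$ for those groups. These data do not depend on $(x,y)$, and for each choice \eqref{eq:stable} is a closed condition. The constraints $\card{y_G}\le K'_G$ are also closed. The feasible set is thus compact, and $\theta$ attains its minimum on it.
\end{proof}

\section{SLMF games with a shared cardinality constraint}\label{sec:shared}

We now take $R=1$, so that the only constraint is $\card{y}\le K$. Stability then means that $\Delta(y,w)\ge0$ for every $w\in Y$ with $\card{w}\le K$. On a box, Theorem \ref{thm:few} gives a stable profile of size $O(\kappa^2K)$. For affine $F$, the exponent drops to one and monotonicity is no longer needed. Examples \ref{ex:main} and \ref{ex:chain} show that neither improvement is possible for individual constraints.

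We use the partial coloring theorem of Lovett and Meka \cite{LM}. Let $v_1,\dots,v_p\in\R^n$ and $t_1,\dots,t_p\ge0$ satisfy $\sum_ee^{-t_e^2/16}\le n/16$. Then there is $\zeta\in[-1,1]^n$ with $|\ip{v_e}{\zeta}|\le t_e\|v_e\|$ for all $e$, and with $|\zeta_j|=1$ for at least $n/2$ indices. The theorem is stated there with $|\zeta_j|\ge1-\delta$ for small $\delta$, and compactness gives $\delta=0$.

\begin{lemma}\label{lem:partial}
Let $W$ be a matrix with $n\ge32$ columns, each of norm at most $1$, and let $v\in\R^n$. There is $\zeta\in[-1,1]^n$ with $\|W\zeta\|_\infty\le23$, $\ip{v}{\zeta}=0$, and at least $n/4$ entries equal to $-1$.
\end{lemma}

\begin{proof}
Use the threshold $0$ for $v$, and the threshold $23/\|v_e\|$ for each nonzero row $v_e$ of $W$. Since $\exp(-t)\le1/t$ and $\sum_e\|v_e\|^2\le n$, the sum in the theorem is at most $1+16n/529\le n/16$. Replace $\zeta$ by $-\zeta$ if necessary.
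\end{proof}

\begin{theorem}\label{thm:shared}
Assume $R=1$, $Y=B$ and ($H_0$). Suppose that $F(y)=Hy+F(0)$, where the columns of $H$ have norm at most $L$, and let $\kappa=L/\mu$. There is a stable profile $y$ with $\card{y}\le15000\,\kappa K$.
\end{theorem}

\begin{proof}
By ($H_0$), the diagonal entries of $H$ are at least $\mu$. Hence $\kappa\ge1$, and the columns of $H-\rho I$ have norm at most $L$.

Let $k=5K$, and let $(y^0,z^0)$ solve $P(C,0)$ for the budget $\sum_jz_j\le k$, with multiplier $\lambda$. Write $g^0=-\Phi(y^0)$, $a_j=a_j(g^0_j)$ and $\varphi^0_j=\varphi_j(g_j^0)$. If $\lambda=0$, then \eqref{eq:coord} gives $z_j^0=1$ on the support of $y^0$. In that case $\card{y^0}\le k$, and $y^0$ is stable by \eqref{eq:gain2}.

Suppose then that $\lambda>0$, so that $\sum_jz^0_j=k$. Let $S=\{j:z^0_j=1\}$. By \eqref{eq:coord}, $\varphi^0_j\ge\lambda$ on $S$ and $\varphi_j^0\le\lambda$ outside $S$. When $0<z_j^0<1$ we have $\varphi^0_j=\lambda$, and so $|a_j|\le\alpha:=\sqrt{2\lambda/\rho}$.

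\step{Step 1: Reducing the support.}
Let $m=2944\kappa k$. We start from $z=z^0$ and keep $y_j=a_jz_j$ throughout. Suppose that $z$ has $n>m$ positive entries outside $S$. The $\lceil n/2\rceil$ smallest of them are at most $2k/n$. For these indices, the vectors $a_jz_j(H-\rho I)e_j$ have norm at most $2kL\alpha/n$, where $e_j$ is the $j$th unit vector. We apply Lemma \ref{lem:partial} to these vectors, rescaled, with $v=(z_j)$, and we replace $z_j$ by $z_j(1+\zeta_j)$.

The new entries lie in $[0,4k/n]\subset[0,1]$, and $\sum_jz_j$ is unchanged. At least $n/8$ entries become zero. Each coordinate of $\Phi(y)$ changes by at most $46kL\alpha/n$. We repeat until $n\le m$. The successive values of $n$ shrink by a factor of at most $7/8$, so their reciprocals sum to at most $8/m$. We end with $y\in B$ such that $\card{y}\le m+k\le15000\kappa K$ and, for $g=-\Phi(y)$,
\[
\|g-g^0\|_\infty\le\frac{368\,kL\alpha}{m}=\frac{\rho\alpha}4=\frac{\sqrt{2\rho\lambda}}4=:\delta .
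\]

\step{Step 2: Stability.}
Let $\beta_j=g_jy_j-\frac\rho2y_j^2$. We claim that, for all $j$,
\begin{equation}\label{eq:beta}
\beta_j\ge\frac\lambda2z_j\qquad\text{and}\qquad\varphi_j(g_j)-\beta_j\le2\lambda .
\end{equation}
Let $j\in S$. Then $\beta_j=\varphi^0_j+(g_j-g^0_j)a_j$, and $\delta|a_j|\le\frac12\sqrt{\lambda\varphi^0_j}\le\frac12\varphi_j^0$. This gives the first inequality. Since $\varphi_j'$ is $1/\rho$-Lipschitz, $\varphi_j(g_j)-\beta_j\le\delta^2/(2\rho)=\lambda/16$, which gives the second.

Let $j\notin S$. If $z_j=0$, then $\beta_j=0$. Otherwise $z_j^2\le z_j$ gives $\beta_j\ge z_j(\lambda-\delta\alpha)=\lambda z_j/2$. In both cases, \eqref{eq:sqrt} gives $\varphi_j(g_j)\le\frac{25}{16}\lambda$. This proves \eqref{eq:beta}.

Now let $w\in B$ have support $J$, with $|J|\le K$. By \eqref{eq:gain1} and \eqref{eq:beta},
\[
\Delta(y,w)\ge\sum_{j\in[q]}\beta_j-\sum_{j\in J}\varphi_j(g_j)
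\ge\frac\lambda2\sum_{j\notin J}z_j-2\lambda K\ge\frac\lambda2(k-K)-2\lambda K=0 .\qedhere
\]
\end{proof}

\begin{example}[The factor $\kappa$ is necessary]\label{ex:shared}
Take the game of Example \ref{ex:main} with $s>2$ and $n\ge(\kappa+1)K$, and put all its variables in one group with bound $K$. Theorem \ref{thm:shared} applies with the same $\kappa=\sqrt{1+s^2}$. Consider a stable profile with $m\le n-K$ nonzero entries. Its total cost is $-V/2$, where
\[
V=2\sum_j\xi_j-\|\xi\|^2-\|\eta\|^2\le2\sum_j\xi_j .
\]
Let $U$ be the sum of the $K$ largest values $\xi_j^2$. We test two deviations, each zero outside the entries described. The first sets $\xi_j'=1$ at $K$ indices with $\eta_j=0$, and it gives $V\ge K$. The second sets $\eta'_j=s\xi_j$ at the $K$ indices that define $U$, and it gives $V\ge s^2U$. With $m'=\max\{m,K\}$, we get
\[
V\le2m'\sqrt{U/K}\le\frac{2m'}{s}\sqrt{V/K}.
\]
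Hence $m'\ge s\sqrt{VK}/2\ge sK/2>K$. So every stable profile has at least $sK/2\ge\kappa K/3$ nonzero entries. \hfill$\Diamond$
\end{example}

\section{Application to facility location with nonlinear congestion}\label{sec:app}

In the model of \cite[Section 5]{ALS}, the leader opens a nonempty set $S$ of charging stations. Each of $M$ drivers then splits one unit of demand, by choosing $y_i\in[0,1]^S$ with $\sum_sy_{is}=1$. We allow a nonlinear congestion cost $d_s$ at each station:
\[
f_i(y)=\sum_{s\in S}\big(d_s(\ell_s)-p_{is}\big)y_{is},\qquad\ell_s=\sum_{i\in[M]}y_{is},
\]
where $p_{is}$ is the preference of driver $i$ for station $s$. The linear case is that of \cite{ALS}, and it has an exact potential. In general the Jacobian of $F$ is not symmetric.

We suppose that driver $i$ may subscribe to $K_i\le|S|$ stations of her choice. This differs from \cite{ALS}, where the bound is on the number of users of a station. For those groups $r_G=M$, and \eqref{eq:mainbound} gives no information.

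\begin{corollary}
Suppose that each $d_s$ is of class $C^2$ on $[0,M]$, with $d_s'>0$ and $|d_s''(\ell)|\sqrt\ell\le d'_s(\ell)$. Let $\tau=\max_s(\max d_s'/\min d'_s)$. There is a feasible allocation in which each driver $i$ uses at most
\[
3200\,\tau K_i\log_2(2|S|/K_i)+1+\log_2M
\]
stations, and cannot lower her cost by any strategy that uses at most $K_i$ stations.
\end{corollary}

\begin{proof}
We have $F_{is}=d_s(\ell_s)+y_{is}d_s'(\ell_s)-p_{is}$, so $F$ separates over the stations. Fix $s$, a point of the box and a direction $h\in\R^M$, and let $\sigma=\sum_ih_i$. The directional derivative of $F_{is}$ is
\[
\dot F_i=d_s'\,(h_i+\sigma)+d_s''\,\sigma y_{is}.
\]
Since $\sum_iy_{is}^2\le\ell_s$, the assumption on $d_s''$ gives
\[
\ip{\dot F}{h}\ge\tfrac12d_s'\,(\|h\|^2+\sigma^2),\qquad
\dot F_i^2\le(d'_s)^2(|h_i|+2|\sigma|)^2\le10\,d_s'\,\ip{\dot F}{h}.
\]
Multiply each variable $y_{is}$ by $\sqrt{\min d_s'}$, which preserves supports. We integrate these inequalities along segments, using Jensen's inequality for the second, and sum over $s$. In the new variables, ($H_1$) holds with $\mu=1/2$, and ($H_2$) holds with $\chi_G=20\tau$ for the group of each driver. Each group has $r_G=1$, and sending all drivers to one station gives an admissible point. Theorem \ref{thm:main} now applies.
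\end{proof}

For example, $d_s(\ell)=\alpha_s(\ell+\ell^2/(2M))$ with $\alpha_s>0$ satisfies the assumptions with $\tau=2$. Here $\chi_G$ does not depend on $M$, although $\kappa$ grows with $M$.

\section{Conclusions}

Cardinality constraints at the followers' level can destroy equilibria, but a controlled enlargement of the supports restores exact stability. For strongly monotone games on the polytopes considered here, the enlargement factor is $\kappa^2$ up to logarithms, apart from an additive rank term. The resulting profile needs only quotas to be implemented. For one shared constraint on a box, with strongly convex costs and an affine pseudo-gradient, the factor is of order exactly $\kappa$. We have not optimized the constants, and we make no claim about bit complexity.

Two questions remain. We do not know whether the logarithms in \eqref{eq:mainbound} are necessary when there are many constrained followers. Nor do we have an upper bound for pure $0/1$ interdiction, for which Example \ref{ex:main} shows that the factor is at least $\kappa^4$.

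\end{document}
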